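\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\begin{document}

\title{A Tight Lower Bound on the Size of Linear Formulations of the Inverse $p$-Maxian Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse $p$-maxian problem on a tree with $n$ positively weighted vertices asks for a cheapest change of the edge lengths that turns $p$ given leaves into a $p$-maxian. Under $l_1$-norm, Nguyen formulated it by one linear program for each pair of the given leaves, with $O(p^2n)$ inequalities in total. We prove that this size is optimal up to a constant factor. For all $n\ge 16$ and $2\le p\le n/2$ we construct a caterpillar for which every exact formulation, with the costs appearing only in the objective function, needs $\Omega(p^2n)$ inequalities. The formulation may use any number of linear programs, auxiliary variables and equations. The bound is unconditional, and it still holds if second-order cone constraints of any dimension and semidefinite constraints of bounded order are allowed. For linear formulations it carries over to Chebyshev norm. On stars, in contrast, $O(pn)$ inequalities suffice under $l_1$-norm.\\

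keywords: Location problem; $p$-Maxian; Inverse optimization; Tree; Extended formulation.
\end{abstract}

\section{Introduction}
\label{sec0}

In an inverse location problem the facilities have already been placed, and one pays for changing the network until their locations are optimal. Inverse center problems were studied by Cai et al.\ \cite{Cai} and by Alizadeh and Burkard \cite{AB}, and inverse median problems by Burkard et al.\ \cite{BPZ}. The feasible changes often form a nonconvex set. A usual remedy is to guess a part of the solution and to solve one linear program for each guess. One may then ask whether the guessing is really needed.

For obnoxious facilities, Burkard et al.\ \cite{BFK} showed that the two ends of a longest path of a tree form a 2-maxian. Gassner \cite{Gassner} solved the inverse 1-maxian problem on trees with variable edge lengths in $O(n\log n)$ time. The case $p\ge2$ was treated by Nguyen \cite{Nguyen}; see Nguyen and Vui \cite{NV} for the journal version. The method is to guess the two prespecified vertices that will be joined by a longest path. Each guess gives a system of $O(n)$ linear inequalities, so the whole formulation has size $O(p^2n)$. Later, Alizadeh et al.\ \cite{AAB1,AAB2} developed combinatorial algorithms for several variants and cost functions, and Mohammadi et al.\ \cite{MAA} considered integer modifications. We know of no earlier superlinear lower bound on the size of a formulation of the problem.

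Lower bounds for linear programs with auxiliary variables go back to Yannakakis \cite{Yan}. Fiorini et al.\ \cite{FKPT} studied the combinatorial methods for such bounds. They showed that the basic one, the fooling set method, never gives more than $(D+1)^2$ for a polytope of dimension $D$. Balas \cite{Balas} showed how to merge several linear programs into one whose size is essentially the sum of their sizes. Conforti et al.\ \cite{CDF} proved that, for suitable pairs of polytopes, his number of additional variables has the optimal order among formulations of polynomial size. These results do not settle our question. The $\binom p2$ programs of \cite{Nguyen} all come from one tree and share most of their structure, and $p^2n$ can be cubic in the dimension.

In this paper we show that the worst-case size of an exact linear formulation is $\Theta(p^2n)$ for $2\le p\le n/2$. Thus no other case distinction and no auxiliary variables can save more than a constant factor over the enumeration of all pairs. This is already so on caterpillars, and second-order cone constraints do not help. As in \cite{Nguyen}, the constraints may depend on the tree, the lengths and the bounds, while the costs enter only the objective function. The result concerns the size of formulations. It is not a lower bound on the running time of arbitrary algorithms.

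Our proof uses the idea of fractional rectangle covers \cite{KKN}, the chains of faces by which Saunderson \cite{Sau} extended results of Fawzi \cite{Fawzi} and Averkov \cite{Ave}, and a sampling argument of Karger et al.\ \cite{KKT}. The new ingredients are the caterpillar, a random family of cost vectors for it, and the count that yields the cubic bound.

Section \ref{sec1} recalls the optimality criterion and defines formulations. Section \ref{sec2} constructs the caterpillars. Section \ref{sec3} proves the lower bound under $l_1$-norm and then treats stars. Section \ref{sec4} deals with Chebyshev norm.

\section{The inverse $p$-maxian problem on trees and its formulations}
\label{sec1}

Let $T=(V,E)$ be a tree with $n$ vertices, vertex weights $w_v>0$ and edge lengths $\ell_e\ge0$. We write $P(u,v)$ for the path between $u$ and $v$, and $d(u,v)$ for its length. A \textit{$p$-maxian} is a set $S$ of $p$ points of $T$ that maximizes
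\[
\sum_{v\in V}w_v\max_{s\in S}d(v,s).
\]
Throughout, $p\ge2$. We use the notation $[q]=\{1,\dots,q\}$ and $r^+=\max\{r,0\}$, and $\ind{\cdot}$ is the indicator of a condition. The following criterion is known. We include the short argument, since it is the place where positive weights are needed.

\begin{prop}\label{propCrit}($p$-Maxian criterion, see \cite{BFK,Nguyen})\\
A set $S$ of $p$ vertices is a $p$-maxian if and only if it contains both ends of a longest path.
\end{prop}
\begin{proof}
In a tree, one of the two ends of any longest path is a farthest point from a given vertex. Hence every set containing both ends is optimal. As the weights are positive, every optimal set $S$ must then contain a farthest point from each vertex. Let $v$ be an end of a longest path, let $a\in S$ be farthest from $v$, and let $b\in S$ be farthest from $a$. Then $P(a,b)$ is a longest path.
\end{proof}

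An \textit{instance} of the inverse problem consists of such a tree, a set $S$ of $p$ prespecified leaves, and bounds $\bar x_e^{\uparrow}\ge0$ and $0\le\bar x_e^{\downarrow}\le\ell_e$. New lengths $\tilde\ell$ are \textit{feasible} if $\ell_e-\bar x_e^{\downarrow}\le\tilde\ell_e\le\ell_e+\bar x_e^{\uparrow}$ for all $e$ and $S$ is a $p$-maxian with respect to $\tilde\ell$. The new distances are denoted by $\tilde d$. Let
\[
X=\big\{(|\tilde\ell_e-\ell_e|)_{e\in E}:\ \tilde\ell\text{ is feasible}\big\}.
\]
We consider only instances with $X\ne\emptyset$. For a vector $c$ of positive costs, the problem under $l_1$-norm is
\[
\OPT(c)=\min\{c\cdot x:\ x\in X\}.
\]

We recall the formulation of \cite{Nguyen}. Fix two leaves $a,b\in S$. For a leaf $v$, let $v_{ab}$ be the vertex at which the path from $v$ first meets $P(a,b)$. Then $P(a,b)$ is a longest path if and only if $\tilde d(v,v_{ab})\le\tilde d(s,v_{ab})$ for all leaves $v$ and $s\in\{a,b\}$. It is therefore enough to lengthen the edges of $P(a,b)$ and to shorten the others. With $\bar x_e=\bar x_e^{\uparrow}$ on $P(a,b)$ and $\bar x_e=\bar x_e^{\downarrow}$ elsewhere, this gives the system
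\begin{equation}\label{eqPair}
\begin{aligned}
\sum_{e\in P(s,v)}x_e&\ge d(v,v_{ab})-d(s,v_{ab})&&\text{for all leaves $v$ and } s\in\{a,b\},\\
0\le x_e&\le\bar x_e&&\text{for all } e\in E.
\end{aligned}
\end{equation}
Each system has at most $4n$ inequalities. The minimum of a monotone cost function over $X$ equals its minimum over all $\binom p2$ systems, which have at most $2p^2n$ inequalities in total.

We compare this with all formulations of the following kind.

\begin{defi}\label{defForm}(Formulation)\\
A formulation of an instance is a finite family of programs. Program $h$ consists of a set $Q_h$ in a finite-dimensional real space and an affine map $\pi_h$ from this space to $\mathbb R^E$. The set $Q_h$ is described by linear equations and by a finite, nonempty list of constraints
\[
A_\tau(y)\in K_\tau,
\]
where $A_\tau$ is an affine map and $K_\tau$ is a nonempty closed convex set. For every positive cost vector $c$, the minimum of $c\cdot\pi_h(y)$ over all $h$ and all $y\in Q_h$ must exist and equal $\OPT(c)$.

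The size of the formulation is the total number of constraints $\tau$ in all programs. The formulation is linear if every $K_\tau$ is the half-line $[0,\infty)$.
\end{defi}

Variables and equations are free of charge. Each program is charged at least one constraint, since otherwise one could list all vertices of $\conv X$ at no cost. The programs need not correspond to pairs of leaves, and $\pi_h(Q_h)$ need not lie in $X$.

Some measure of the complexity of $K_\tau$ is necessary, because the single constraint $x\in\conv X$ is a formulation. Following \cite{Sau}, let $\lambda(K)$ be the largest number of members of a chain of nonempty faces of $K$, where $K$ counts as a face of itself. Then $\lambda=2$ for the half-line, $\lambda\le3$ for a second-order cone of any dimension, and $\lambda=r+1$ for the cone of positive semidefinite matrices of order $r$. In general, $\lambda(K)\le\dim K+1$.

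\section{A family of caterpillars}
\label{sec2}

Fix integers $q,m\ge1$ and $p\ge2q$, and put $U=3mq+m+q$. Start with the path
\[
u_q,\ \dots,\ u_1,\ o,\ v_1,\ \dots,\ v_q,\ t_1,\ \dots,\ t_m .
\]
Attach a leaf $a_i$ to each $u_i$ and a leaf $b_j$ to each $v_j$. To $o$ attach a leaf $z$ and $p-2q$ \textit{dummy} leaves. The result is a caterpillar with $n=p+2q+m+2$ vertices. All vertex weights are $1$. The set $S$ consists of the $a_i$, the $b_j$ and the dummy leaves.

We root the tree at $o$ and index each edge by its end farther from $o$. The table specifies the lengths through the \textit{depths} $d(o,v)$. It also gives the only modification allowed on each edge, and a reference cost vector $c^0$.
\begin{center}
\begin{tabular}{l|l|l|c}
vertex $v$ & depth & modification $x_v$ & $c^0_v$\\ \hline
$u_i$ & $U+i$ & increase by at most $2$ & 1\\
$v_j$ & $U+j$ & increase by at most $3m$ & 1\\
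$a_i$ & $2U-q-i$ & increase by at most $U$ & 2\\
$b_j$ & $2U-mj$ & increase by at most $U$ & 3\\
$z$ & $3U$ & decrease by at most $U$ & 4\\
$t_l$, $l<m$ & $U+q+2l$ & decrease by at most $1$ & 1\\
$t_m$ & $2U+m$ & decrease by at most $1$ & 1\\
dummy & $1$ & none & 1
\end{tabular}
\end{center}
The edges of $a_i$, $b_j$ and $t_m$ have lengths $U-q-2i$, $U-(m+1)j$ and $U-q-m+2$. Hence all lengths are positive integers and stay positive under every allowed modification. Each edge can move in only one direction, so $\tilde\ell$ is an affine function of $x$. By Proposition \ref{propCrit}, $X$ is a finite union of polytopes.

The numbers are chosen so that under $c^0$ all $q^2$ pairs $\{a_i,b_j\}$ are equally good, and each has an $m$-dimensional cube of optimal solutions. For $i,j\in[q]$ and $\xi\in[0,1]^m$, put
\[
\kappa=\sum_{l=1}^m\xi_l,\qquad R=3mj+\kappa .
\]
Define the vector $x(i,j,\xi)$ by
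\begin{equation}\label{eqSol}
\begin{aligned}
x_{u_r}&=2\quad(r\le i),& x_{a_i}&=R+q-i,& x_z&=U-R,\\
x_{v_r}&=3m\quad(r\le j),\quad& x_{b_j}&=mj+\kappa,\quad& x_{t_l}&=1-\xi_l\quad(l\in[m]),
\end{aligned}
\end{equation}
with all other coordinates equal to $0$.

\begin{prop}\label{propFace}
The optimal solutions for the cost vector $c^0$ are exactly the vectors $x(i,j,\xi)$.
\end{prop}
\begin{proof}
We first check that $x(i,j,\xi)\in X$. The bounds hold because $0\le R\le U-q$ and $mj+\kappa\le R$. After the modification, each of $a_i$, $b_j$, $z$ and $t_m$ has depth exactly $2U+R$. A leaf $a_r$ with $r\ne i$ has depth $2U-q-r+2\min\{r,i\}\le2U$. A leaf $b_r$ with $r\ne j$ has depth $2U-mr+3m\min\{r,j\}\le2U+R$. So no vertex is deeper than $2U+R$. The path $P(a_i,b_j)$ passes through $o$ and has length $2(2U+R)$, so it is a longest path.

Now let $x\in X$ be arbitrary. Some longest path has both ends in $S$. Neither end is a dummy leaf, since replacing it by $z$ would give a longer path. The ends are not $a_i$ and $a_{i'}$ with $i<i'$, because $\tilde d(u_i,a_i)<2U<\tilde d(u_i,z)$, so that $P(z,a_{i'})$ would be longer. In the same way, they are not $b_j$ and $b_{j'}$. Hence some $P(a_i,b_j)$ is a longest path. Comparing it with $P(z,b_j)$, $P(a_i,z)$ and $P(a_i,t_m)$, we obtain
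\begin{align}
x_{a_i}+\sum_{r\le i}x_{u_r}+x_z&\ge U+q+i,\label{eqI}\\
x_{b_j}+\sum_{r\le j}x_{v_r}+x_z&\ge U+mj,\label{eqII}\\
x_{b_j}+\sum_{l=1}^m x_{t_l}&\ge m+mj.\label{eqIII}
\end{align}
In \eqref{eqIII} we dropped the nonnegative term $\sum_{r>j}x_{v_r}$ from the right side. The bounds give
\begin{equation}\label{eqIV}
-\sum_{r\le i}x_{u_r}-\sum_{r\le j}x_{v_r}\ge-2i-3mj .
\end{equation}
Adding \eqref{eqI}--\eqref{eqIV} with the multipliers $2,2,1,1$ yields
\[
c^0\cdot x\ \ge\ 2x_{a_i}+3x_{b_j}+4x_z+\sum_{r\le i}x_{u_r}+\sum_{r\le j}x_{v_r}+\sum_{l=1}^m x_{t_l}\ \ge\ 4U+2q+m .
\]
The last number does not depend on $i$ and $j$. Equality holds throughout if and only if \eqref{eqI}--\eqref{eqIV} are tight and all coordinates missing from the middle expression vanish. With $\xi_l=1-x_{t_l}$, these conditions say exactly that $x=x(i,j,\xi)$.
\end{proof}

Small changes of $c^0$ now select among these solutions. Call a function $\varphi(i,j,\xi)$ \textit{realizable} if there are $g\in\mathbb R^E$ and $g_0\in\mathbb R$ with $\varphi(i,j,\xi)=g\cdot x(i,j,\xi)+g_0$ for all $i,j,\xi$. The realizable functions form a vector space that contains the constants. By \eqref{eqSol} it contains $\xi_l$, $\ind{i\ge r}$ and $\ind{j\ge r}$. Taking differences, and then using the coordinates $x_{a_r}$ and $x_{b_r}$, we see that it contains
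\begin{equation}\label{eqReal}
\xi_l,\quad \ind{i=r},\quad \ind{j=r},\quad \ind{i=r}\,R,\quad \ind{j=r}\,\kappa\qquad(l\in[m],\ r\in[q]).
\end{equation}

\begin{cor}\label{corPert}
For every realizable function $\varphi$ there is a positive cost vector whose optimal solutions are exactly the vectors $x(i,j,\xi)$ for which $(i,j,\xi)$ minimizes $\varphi$.
\end{cor}
\begin{proof}
Take $c=c^0+\varepsilon g$ with $\varepsilon>0$ small. Then $c$ is positive. The polytope $\conv X$ has finitely many vertices, so its $c$-optimal face lies in its $c^0$-optimal face. On the latter face, minimizing $c$ is the same as minimizing $g$. Now apply Proposition \ref{propFace}.
\end{proof}

\section{The problem under $l_1$-norm}
\label{sec3}

Fix an arbitrary formulation of the instance of Section \ref{sec2}. Let
\[
W=[q]\times[q]\times\{0,\dots,m-1\}.
\]
We identify $\omega=(i,j,k)\in W$ with the triple $(i,j,\xi)$ in which $\xi_l=1$ for $l\le k$ and $\xi_l=0$ for $l>k$. Thus $\kappa=k$. Let $x^\omega$ be the corresponding solution. We will give each of the $q^2m$ points $\omega$ a random cost vector under which $x^\omega$ is not optimal, although many other solutions are. Some constraint must account for this, and we show that a constraint with bounded $\lambda$ accounts for only a constant number of points in expectation.\\

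\textbf{Phase 1:} \textit{Choose the random cost vectors.}\\

Fix $\omega=(i_0,j_0,k_0)\in W$, and put $\theta=k_0+1$ and $R_0=3mj_0+\theta$. Set $\alpha_{i_0}=-1$. Choose the signs $\alpha_i$ for $i\ne i_0$ and $\beta_j$ for $j\ne j_0$ independently and uniformly from $\{-1,1\}$. Define
\begin{equation}\label{eqPhi}
\varphi_\omega(i,j,\xi)=\big(\alpha_i(R-R_0)\big)^+ +\ind{j\ne j_0}\big(\beta_j(\kappa-\theta)\big)^+ +\Big(\sum_{l>\theta}\xi_l-(\kappa-\theta)^+\Big),
\end{equation}
and let $Z_\omega$ be the set of zeros of $\varphi_\omega$ in $W$.

\begin{prop}\label{propPhi}
For every choice of the signs, $\varphi_\omega$ is realizable and nonnegative, and $\varphi_\omega(\omega)=1$. Moreover, the following hold for the points of $W$.
\begin{enumerate}
\item[(a)] A point $(i_0,j_0,k)$ with $k>k_0$ always lies in $Z_\omega$.
\item[(b)] A point $(i_0,j,k)$ with $j>j_0$ lies in $Z_\omega$ with probability at least $1/2$, and this event depends only on $\beta_j$.
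\item[(c)] A point $(i,j_0,k)$ with $i\ne i_0$ lies in $Z_\omega$ with probability at least $1/2$, and this event depends only on $\alpha_i$.
\item[(d)] A point $(i,j,k)$ with $i\ne i_0$ and $j\ne j_0$ lies in $Z_\omega$ with probability at least $1/4$, and this event depends only on $\alpha_i$ and $\beta_j$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $R-R_0=3m(j-j_0)+(\kappa-\theta)$ and $|\kappa-\theta|\le m$. Therefore
\[
(R-R_0)^+=\ind{j>j_0}(R-R_0)+\ind{j=j_0}(\kappa-\theta)^+ .
\]
We insert this and the identity $(-r)^+=r^+-r$ into \eqref{eqPhi}. All terms with $(\kappa-\theta)^+$ cancel, and we are left with
\[
\varphi_\omega=\sum_{l>\theta}\xi_l+\big(\ind{j>j_0}-\ind{\alpha_i=-1}\big)(R-R_0)-\ind{j\ne j_0,\ \beta_j=-1}(\kappa-\theta).
\]
Since $\ind{j=r}R=\ind{j=r}(3mr+\kappa)$, this is a linear combination of the functions \eqref{eqReal}. So $\varphi_\omega$ is realizable.

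The third term of \eqref{eqPhi} is nonnegative because $0\le\xi_l\le1$, and it vanishes on $W$. Hence $\varphi_\omega\ge0$. At $\omega$ the first term equals $1$ and the second equals $0$.

At any point of $W$, the first term vanishes for at least one value of $\alpha_i$. In cases (a) and (b) it vanishes because $R\ge R_0$ and $\alpha_{i_0}=-1$. The second term vanishes if $j=j_0$, and otherwise it vanishes for at least one value of $\beta_j$. This proves (a)--(d).
\end{proof}

\textbf{Phase 2:} \textit{Find a constraint that separates $\omega$ from $Z_\omega$.}\\

We first show that the formulation contains every $x^\omega$. For $\omega=(i_0,j_0,k_0)$, the function
\[
\ind{i\ne i_0}+\ind{j\ne j_0}+\sum_{l\le k_0}(1-\xi_l)+\sum_{l>k_0}\xi_l
\]
is realizable and has $\omega$ as its only minimizer. By Corollary \ref{corPert}, $x^\omega$ is the unique optimal solution for some positive $c$. As $\conv X$ is a polytope, $x^\omega$ stays optimal for all $c'$ near $c$. Let $y\in Q_h$ attain the minimum of the formulation for $c$. Then $c'\cdot(\pi_h(y)-x^\omega)\ge0$ for all $c'$ near $c$, with equality at $c'=c$. This forces $\pi_h(y)=x^\omega$.

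For each $\omega$ we fix one such program and one such point $y^\omega$. Let $W_h$ be the set of all $\omega$ assigned to program $h$.

Let $\tau$ be a constraint of program $h$, and write $\lambda_\tau=\lambda(K_\tau)$. For $Z\subseteq W$, let $F_\tau(Z)$ be the smallest face of $K_\tau$ that contains $A_\tau(y^{\omega})$ for all $\omega\in Z\cap W_h$. It is empty if $Z\cap W_h$ is empty. Define the \textit{closure}
\[
\cl_\tau(Z)=(W\setminus W_h)\cup\{\omega\in W_h:\ A_\tau(y^\omega)\in F_\tau(Z)\}.
\]
Clearly $Z\subseteq\cl_\tau(Z)$, and $Z\subseteq Z'$ implies $\cl_\tau(Z)\subseteq\cl_\tau(Z')$. The closure can grow only if the face grows. Hence we have the \textit{chain property}: along an increasing sequence of subsets of $W$, the closure grows strictly at most $\lambda_\tau$ times.

\begin{prop}\label{propCover}
For every $\omega\in W$ and every choice of the signs there is a constraint $\tau$ with $\omega\notin\cl_\tau(Z_\omega)$.
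\end{prop}
\begin{proof}
Let $\omega\in W_h$. If $Z_\omega\cap W_h$ is empty, any constraint of program $h$ will do. Otherwise, let $\bar y\in Q_h$ be the average of the points $y^{\omega'}$ with $\omega'\in Z_\omega\cap W_h$. Let $c$ be the cost vector given by Corollary \ref{corPert} for $\varphi_\omega$. By Proposition \ref{propPhi},
\[
c\cdot\pi_h(\bar y)=\OPT(c)<c\cdot\pi_h(y^\omega).
\]
A face contains the average of finitely many points of $K_\tau$ if and only if it contains all of them. So for each constraint $\tau$ of program $h$, the face $F_\tau(Z_\omega)$ is the smallest one containing $A_\tau(\bar y)$. This point therefore lies in its relative interior.

Suppose that $A_\tau(y^\omega)\in F_\tau(Z_\omega)$ for all these $\tau$. For small $\varepsilon>0$, the point $\bar y+\varepsilon(\bar y-y^\omega)$ then satisfies all constraints and all equations of program $h$. Its cost is less than $\OPT(c)$, which contradicts Definition \ref{defForm}.
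\end{proof}

Put $f_\tau(\omega)=\Pr[\omega\notin\cl_\tau(Z_\omega)]$. Proposition \ref{propCover} gives $\sum_\tau f_\tau(\omega)\ge1$ for each $\omega$, and hence
\begin{equation}\label{eqCover}
\sum_\tau\sum_{\omega\in W}f_\tau(\omega)\ \ge\ q^2m .
\end{equation}

\textbf{Phase 3:} \textit{Bound the contribution of one constraint.}\\

We fix $\tau$ and omit it from the notation. The next statement adapts the sampling argument of \cite{KKT}.

\begin{prop}\label{propSample}
Let $\omega_1,\dots,\omega_N$ be distinct points of $W$ and let $s\ge1$ be an integer. Let the random set $B_r$ contain each of $\omega_1,\dots,\omega_{r-1}$ independently with probability $1/4$. If $\Pr[\omega_r\notin\cl(B_r)]\ge2^{-s}$ for all $r\in[N]$, then $N\le8\lambda s$.
\end{prop}
\begin{proof}
Let $C$ contain each of $\omega_1,\dots,\omega_N$ independently with probability $1/(4s)$, and put $C_r=C\cap\{\omega_1,\dots,\omega_{r-1}\}$. The union of $s$ independent copies of $C_r$ contains each of $\omega_1,\dots,\omega_{r-1}$ independently with probability at most $1/4$. It can therefore be coupled with $B_r$ so that it is a subset of $B_r$. If $\omega_r\notin\cl(B_r)$, then $\omega_r$ lies outside the closure of each copy. Thus $\Pr[\omega_r\notin\cl(C_r)]^s\ge2^{-s}$, that is, $\Pr[\omega_r\notin\cl(C_r)]\ge1/2$.

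Count the indices $r$ with $\omega_r\in C$ and $\omega_r\notin\cl(C_r)$. These two events are independent, so the expected count is at least $N/(8s)$. For each counted index, $\cl(C_{r+1})$ strictly contains $\cl(C_r)$. By the chain property the count never exceeds $\lambda$.
\end{proof}

\begin{prop}\label{propOne}
We have $\sum_{\omega\in W}f(\omega)\le384\lambda^3$.
\end{prop}
\begin{proof}
For an integer $s\ge1$ let $W(s)=\{\omega\in W: f(\omega)\ge2^{-s}\}$. We claim that
\begin{equation}\label{eqLevel}
|W(s)|\le\lambda\,(8\lambda s)^2 .
\end{equation}

First fix a pair $(i,j)$. If $f(i,j,k)>0$, then by Proposition \ref{propPhi}(a) the point $(i,j,k)$ is not in the closure of $\{(i,j,k')\in W:k'>k\}$. Insert the points $(i,j,k)$ one at a time in order of decreasing $k$. The chain property shows that at most $\lambda$ of them belong to $W(s)$.

Next let $H$ be the bipartite graph, with a copy of $[q]$ on each side, in which $(i,j)$ is an edge if $(i,j,k)\in W(s)$ for some $k$. For each edge choose one such point as its representative. Let $\omega_1,\dots,\omega_N$ be the representatives of one of the following sets of edges.
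\begin{itemize}
\item The edges with a common first coordinate $i$, in order of decreasing $j$.
\item The edges with a common second coordinate $j$, in any order.
\item The edges of a matching, in any order.
\end{itemize}
Fix $r$ and apply Proposition \ref{propPhi} to $\omega_r$, using (b), (c) and (d) in the three cases, respectively. The events $\omega_{r'}\in Z_{\omega_r}$ for $r'<r$ have probability at least $1/4$ each. They depend on disjoint sets of random signs, so they are independent. We can thus couple $B_r$ with $Z_{\omega_r}$ so that $B_r\subseteq Z_{\omega_r}$. It follows that
\[
\Pr[\omega_r\notin\cl(B_r)]\ge f(\omega_r)\ge2^{-s},
\]
and Proposition \ref{propSample} gives $N\le8\lambda s$.

So all degrees and all matchings of $H$ have size at most $8\lambda s$. By K\H{o}nig's theorem, $H$ has a vertex cover of size at most $8\lambda s$, and therefore at most $(8\lambda s)^2$ edges. This proves \eqref{eqLevel}.

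Finally, every number $f\in[0,1]$ is at most the sum of $2^{-s}$ over the integers $s\ge1$ with $2^{-s}\le f$. Hence
\[
\sum_{\omega\in W}f(\omega)\le\sum_{s\ge1}2^{-s}|W(s)|\le64\lambda^3\sum_{s\ge1}s^22^{-s}=384\lambda^3 .\qedhere
\]
\end{proof}

Combining \eqref{eqCover} with Proposition \ref{propOne}, we get $\sum_\tau\lambda_\tau^3\ge q^2m/384$. It remains to choose the parameters. Given $n\ge16$ and $2\le p\le n/2$, take
\[
q=\max\{1,\lfloor p/4\rfloor\},\qquad m=n-p-2q-2 .
\]
Then $2q\le p$ and $q\ge p/8$. Also $p+2q\le3n/4$, so $m\ge n/4-2\ge n/8$. Thus $q^2m\ge p^2n/512$, and we have proved the main result.

\begin{theo}\label{theoMain}
Let $n\ge16$ and $2\le p\le n/2$. There is an instance of the inverse $p$-maxian problem on a caterpillar with $n$ vertices, unit vertex weights, and integer lengths and bounds of magnitude $O(n^2)$, such that every formulation in the sense of Definition \ref{defForm} satisfies
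\[
\sum_\tau\lambda(K_\tau)^3\ \ge\ 2^{-18}\,p^2n .
\]
\end{theo}

The exponent $3$ cannot be lowered. Indeed, the single constraint $x\in\conv X$ has $\lambda\le n$, while $p^2n$ has order $n^3$ for $p=\lfloor n/2\rfloor$. Together with the systems \eqref{eqPair}, the theorem determines the worst-case size.

\begin{cor}\label{corMain}
Let $n\ge16$ and $2\le p\le n/2$. In the worst case over all instances with $n$ vertices and $p$ prespecified leaves, a smallest linear formulation has size $\Theta(p^2n)$. The same holds if one also allows second-order cone constraints of any dimension, semidefinite constraints of bounded order, and arbitrary convex sets $K_\tau$ of bounded dimension.
\end{cor}

We now turn to stars, where the enumeration of pairs can be avoided. Identify each leaf with its edge. The path $P(a,b)$ is a longest path if and only if there is a threshold $\rho$ with $\tilde\ell_a,\tilde\ell_b\ge\rho$ and $\tilde\ell_e\le\rho$ for all other edges. For given $a$, $b$ and $\rho$, the cheapest modification is $x_e=(\rho-\ell_e)^+$ for $e\in\{a,b\}$ and $x_e=(\ell_e-\rho)^+$ otherwise. It respects the bounds if and only if
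\[
\max_{e\ne a,b}\,(\ell_e-\bar x_e^{\downarrow})\ \le\ \rho\ \le\ \min_{e\in\{a,b\}}(\ell_e+\bar x_e^{\uparrow}).
\]
Its cost is piecewise linear in $\rho$, with breakpoints among the $\ell_e$. Hence some optimal threshold is one of the fewer than $3n$ numbers $\ell_e$, $\ell_e-\bar x_e^{\downarrow}$ and $\ell_e+\bar x_e^{\uparrow}$.

For each of these thresholds we write one program. Its only inequalities are $0\le\mu_e\le1$ for $e\in S$. Its equations are
\[
\sum_{e\in E}\mu_e=2,\qquad x_e=\mu_e(\rho-\ell_e)^++(1-\mu_e)(\ell_e-\rho)^+\quad(e\in E),
\]
together with $\mu_e=0$ if $e\notin S$ or $\ell_e+\bar x_e^{\uparrow}<\rho$, and $\mu_e=1$ if $\ell_e-\bar x_e^{\downarrow}>\rho$. The vectors $\mu$ range over a face of the unit cube intersected with the hyperplane $\sum\mu_e=2$. The vertices of this polytope are integral, and they are the indicator vectors of the pairs that are admissible for $\rho$. This gives the following bound.

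\begin{theo}
Under $l_1$-norm, every instance of the inverse $p$-maxian problem on a star has a linear formulation of size at most $6pn$.
\end{theo}

\section{Problem under Chebyshev norm}
\label{sec4}

The systems \eqref{eqPair} also serve for the objective function $\max_{e\in E}c_ex_e$. Consider any finite family of linear systems as in Definition \ref{defForm} for which the set $Y=\bigcup_h\pi_h(Q_h)$ consists of nonnegative vectors. Call the family a \textit{linear formulation under Chebyshev norm} if, for every positive $c$, the function $\max_ec_ex_e$ has the same minimum on $Y$ as on $X$.

Let $x$ lie in one of the sets $X$ and $Y$, let $\delta>0$, and put $c_e=1/(x_e+\delta)$. The Chebyshev cost of $x$ is less than $1$. So the other set contains a vector $x'$ with $x'_e\le x_e+\delta$ for all $e$. As $\delta$ is arbitrary, every linear function with positive coefficients has the same infimum on $X$ and on $Y$. The infimum on $Y$ is attained, because $Y$ is a finite union of polyhedra. The family is therefore also a formulation under $l_1$-norm, and Theorem \ref{theoMain} applies to it.

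\begin{theo}
Let $n\ge16$ and $2\le p\le n/2$. In the worst case, a smallest linear formulation of the inverse $p$-maxian problem on trees under Chebyshev norm has size $\Theta(p^2n)$.
\end{theo}

\section{Conclusion}
For $2\le p\le n/2$, one linear program for each pair of prespecified leaves is a smallest exact linear formulation of the inverse $p$-maxian problem on trees, in the worst case and up to a constant factor. Under $l_1$-norm, a factor of order $p$ can be saved on stars. On caterpillars it cannot, even with second-order cone constraints. Our proof uses exactness and the fact that the constraints do not depend on the costs. It leaves open how small a formulation can be if a fixed relative error is allowed, and whether semidefinite constraints of large order can reduce the size.

\end{document}
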